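\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Rto}{R^{*p}(N,K,M)}
\newcommand{\Rm}{R^{*}(N,K,M)}
\newcommand{\Rtc}{R^{p}_{c}(N,K,M)}

\title{Demand Private Coded Caching via the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamath gave a coded caching scheme for $N$ files, $K$ users and cache size $M$ in which the users learn nothing about one another's demands. She showed that its rate is within a factor of 8 of the optimum when $N\le K$, within a factor of 4 when $N>K$ and $M\ge N/K$, and optimal when $M\ge N-1/K$. Her proof imports a non-private scheme and two non-private gap theorems. We give a short proof of all these statements that uses no earlier result on caching. Files are written as polynomials and caches as partial derivatives, so that decoding is the product rule and the rate is a count of monomials. Order optimality then follows from the chain rule for entropy by completing a square. The argument gives the factor 4 whenever $N\le 2K$ or $M\ge N/(2K)$.
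\end{abstract}

\section{Introduction}

In coded caching~\cite{Maddah14}, a server holds $N$ files and serves $K$ users over a common link. Each user has a cache of the size of $M$ files, filled before the demands are known. A single coded broadcast can then be useful to many users at once. In the usual schemes, a user has to be told what the others requested in order to decode. Demand private coded caching asks for schemes that keep this information secret.

Kamath~\cite{Kamath19} and, independently, Wan and Caire~\cite{Wan19} studied this requirement in information theoretic terms. The scheme of~\cite{Kamath19} hides each user among $N$ virtual users, an idea that goes back to~\cite{Engelmann17}. All $NK$ virtual users are served by the scheme of Yu, Maddah-Ali and Avestimehr~\cite{Yu18}, whose correctness rests on a combinatorial lemma for rebuilding omitted transmissions. Order optimality is obtained by comparing the non-private rates for $NK$ and for $K$ users, and then invoking the gap theorems of~\cite{Ghasemi17,Yu19}. This yields the factor 8 for $N\le K$, and the factor 4 for $N>K$ and $M\ge N/K$.

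Later works cover more parameters and build on the same non-private results. Gurjarpadhye \emph{et al.}~\cite{Gurjarpadhye21} reduce the number of virtual users to $NK-K+1$. By combining three schemes, they obtain the factor 8 for $N\le K$ and 3 for $N>K$. Yan and Tuninetti~\cite{Yan20} treat colluding users, and combine a new converse with that of~\cite{Yu19}. Lu \emph{et al.}~\cite{Lu26} obtain the factor 6 for all parameters, even with multiple requests, from the scheme of~\cite{Yu18} and an extension of the converse of~\cite{Yu19}. Xu \emph{et al.}~\cite{Xu26} find the exact trade-off for large caches when $N,K\ge3$.

In this paper, we prove both theorems of~\cite{Kamath19} from first principles. There are two simplifications. First, we describe the scheme by polynomials over $\mathbb F_2$ in variables that square to zero. One identity then gives decoding for every user, and one substitution gives the exact rate (Theorem~\ref{Thm_ach}). Second, we compare the private rate directly with an elementary cut-set type bound, so that no non-private gap theorem is needed. A single choice of the cut gives the factor 4 whenever $N\le2K$ or $M\ge N/(2K)$, and the cut with one user gives optimality for $M\ge N-1/K$ (Theorem~\ref{Thm_tight}).

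The other ingredients are known, and we include their short proofs. The placement and the one-time pad on the demands are those of~\cite{Kamath19}. The coefficients of our broadcast polynomial are the multicast messages of~\cite{Maddah14}, whose redundancy was found in~\cite{Yu18}. Lemma~\ref{Lem_upper} is a weak form of the bound by the decentralized rate, see~\cite{Maddah15} and~\cite[Eq.~(20)]{Yu19}. Lemma~\ref{Lem_lower} is the first of the two bounds of Wang, Saeedi Bidokhti and Wigger~\cite[Theorem~1]{Wang18}. Comparing the decentralized rate with a converse is also the strategy of~\cite{Wang18,Yu19} for the non-private problem, where stronger converses and longer estimates give smaller constants. Finally, our polynomial ring is the exterior algebra over $\mathbb F_2$, and exterior algebras have been used for distributed storage codes in~\cite{Duursma20}.

Section~\ref{sec_problem} fixes the model and Section~\ref{sec_results} states the results. Section~\ref{sec_proofs} contains their complete proofs. Section~\ref{sec_discuss} compares the argument with earlier ones and records a by-product.

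\section{Problem formulation and definitions}
\label{sec_problem}

We use the model of~\cite{Kamath19}. Let $N,K\ge1$, let $0\le M\le N$, and write $[N]=\{1,\ldots,N\}$. The files $\overline W=(W_1,\ldots,W_N)$ are uniform strings of $F$ bits. User $k\in[K]$ has a demand $D_k$, uniform on $[N]$, and shares with the server a key $S_k$ from a finite alphabet. All files, demands and keys are mutually independent. We write $\overline D$ and $\overline S$ for the vectors of demands and keys, and $\overline D_{\tilde k}$ for the demands other than $D_k$.

The cache $Z_k$ consists of $S_k$ and a function of $(S_k,\overline W)$ taking at most $2^{MF}$ values. The broadcast $X$ is a function of $(\overline W,\overline D,\overline S)$ taking at most $2^{RF}$ values. The decoding and privacy requirements are
\begin{align}
H(W_{D_k}\mid Z_k,X,D_k)&=0\quad\text{for all }k\in[K], \label{Eq_dec}\\
I(\overline D_{\tilde k};Z_k,X,D_k)&=0\quad\text{for all }k\in[K]. \label{Eq_priv}
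\end{align}
Let $\Rto$ be the infimum of the rates $R$ for which some scheme, with some file size $F$, satisfies \eqref{Eq_dec} and \eqref{Eq_priv}. Let $\Rm$ be the infimum when only \eqref{Eq_dec} is required. Clearly $\Rm\le\Rto$. We set $\binom ab=0$ if $b<0$ or $b>a$.

\section{Main results}
\label{sec_results}

We begin with the small instance used in~\cite{Kamath19}, written with polynomials.

\begin{example}
Let $N=K=2$, $M=1$ and $F=6$. Work over $\mathbb F_2$ with variables $x_1,x_2,y_1,y_2$ whose squares are zero. There are six quadratic monomials, so the two files can be read as quadratic forms $A$ and $B$. User 1 is secretly assigned one of $x_1,x_2$, and user 2 one of $y_1,y_2$. Each stores the derivatives of $A$ and $B$ with respect to the assigned variable, which takes $3+3$ bits.

Suppose that the assigned variables are $x_1$ and $y_2$, and that both users want $A$. The server announces $a=x_1+y_2$ and $b=x_2+y_1$, and sends the four coefficients of the cubic form $Y=aA+bB$. User 1 finds $A$ from
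\[
\frac{\partial Y}{\partial x_1}=A+a\,\frac{\partial A}{\partial x_1}+b\,\frac{\partial B}{\partial x_1},
\]
and user 2 does the same with $y_2$. User 1 would have seen the same broadcast if user 2 had been assigned $y_1$ and had wanted $B$. Apart from the announcement, the rate is $4/6$.
\end{example}

For general $N$ and $K$, put
\begin{equation}
r_t=\frac{\binom{NK}{t+1}-\binom{NK-N}{t+1}}{\binom{NK}{t}},\qquad t=0,1,\ldots,NK. \label{Eq_rt}
\end{equation}
The following theorem and corollary are Theorem~1 and Corollary~1 of~\cite{Kamath19}.

\begin{theorem}
\label{Thm_ach}
For every $t\in\{0,1,\ldots,NK\}$, we have $R^{*p}(N,K,t/K)\le r_t$.
\end{theorem}

\begin{definition}
The function $M\mapsto\Rtc$ on $[0,N]$ is the lower convex envelope of the points $(t/K,r_t)$, $0\le t\le NK$.
\end{definition}

\begin{corollary}
\label{Coro_env}
For every $M\in[0,N]$, we have $\Rto\le\Rtc$.
\end{corollary}

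The next theorem measures the distance between these two rates.

\begin{theorem}
\label{Thm_tight}
Let $0\le M\le N$.
\begin{enumerate}
\item If $N\le 2K$, then $\Rtc\le4\,\Rto$.
\item If $M\ge N/(2K)$, then $\Rtc\le4\,\Rto$.
\item If $M\ge N-1/K$, then $\Rtc=\Rto=1-M/N$.
\end{enumerate}
All three statements also hold with $\Rm$ in place of $\Rto$.
\end{theorem}

Each part implies the corresponding part of~\cite[Theorem~2]{Kamath19}. There, part~1) has the factor 8 and assumes $N\le K$, while part~2) assumes $N>K$ and $M\ge N/K$.

\section{Proofs of the results}
\label{sec_proofs}

Throughout this section, $m=NK$.

\subsection{Proof of Theorem~\ref{Thm_ach} and Corollary~\ref{Coro_env}}

Take $m$ commuting variables $x_{k,j}$, where $k\in[K]$ and $j\in[N]$, with $j$ read modulo $N$. We compute with polynomials over $\mathbb F_2$ subject to $x_{k,j}^2=0$. The square-free monomials form a basis of this ring. Because the characteristic is two, every linear form has square zero. For the same reason, a formal partial derivative $\partial$ satisfies $\partial(x_{k,j}^2f)=x_{k,j}^2\,\partial f$ on ordinary polynomials. So $\partial$ is well defined on our ring, and it obeys the product rule there.

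Let $F=\binom mt$, and read each file $W_n$ as the list of coefficients of a homogeneous polynomial of degree $t$.

\underline{\emph{Placement}:} The key $S_k$ is uniform on $[N]$. Put $\partial_k=\partial/\partial x_{k,S_k}$. User $k$ stores $\partial_kW_1,\ldots,\partial_kW_N$, that is, the coefficients of the monomials containing $x_{k,S_k}$. This takes $N\binom{m-1}{t-1}=(t/K)F$ bits.

\underline{\emph{Delivery}:} The server computes
\[
C_k=S_k-D_k \pmod N,\qquad a_n=\sum_{k=1}^K x_{k,\,n+C_k},\qquad Y=\sum_{n=1}^N a_nW_n .
\]
It broadcasts the header $\overline C=(C_1,\ldots,C_K)$ and the polynomial $Y$.

\underline{\emph{Decoding}:} The derivative $\partial_ka_n$ is $1$ if $n=D_k$ and $0$ otherwise. By the product rule,
\begin{equation}
\partial_kY=W_{D_k}+\sum_{n=1}^N a_n\,\partial_kW_n. \label{Eq_product}
\end{equation}
User $k$ knows $Y$, obtains the $a_n$ from the header, and has stored the $\partial_kW_n$. Hence \eqref{Eq_dec} holds.

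\underline{\emph{Privacy}:} Given any value of $(\overline W,\overline D)$, the header is uniform. So $\overline W,\overline C,D_1,\ldots,D_K$ are mutually independent. Since $S_k=C_k+D_k$, the view $(Z_k,X,D_k)$ is a function of $(\overline W,\overline C,D_k)$. Hence \eqref{Eq_priv} holds.

\underline{\emph{Rate}:} In each file, substitute
\[
x_{1,\,n+C_1}=a_n+\sum_{k\ge2}x_{k,\,n+C_k},\qquad n\in[N].
\]
This expresses the files in terms of $m$ linear forms, namely $a_1,\ldots,a_N$ and the $m-N$ variables $x_{k,j}$ with $k\ge2$. Then $Y=\sum_na_nW_n$ is a sum of products of $t+1$ of these forms, and each product contains some $a_n$. Products with a repeated factor vanish. The server therefore describes $Y$ with one bit for each set of $t+1$ of the forms that contains some $a_n$. This takes
\[
\binom m{t+1}-\binom{m-N}{t+1}=r_tF
\]
bits.

Finally, cut long files into blocks and apply the scheme to each block, with the same keys and a single header. The decoding and privacy arguments are unchanged, and the cost of the header tends to zero. This proves Theorem~\ref{Thm_ach}. Different blocks may use different values of $t$, which proves Corollary~\ref{Coro_env} for rational $M$. Any other $M$ is approached from below, using the continuity of the envelope. \hfill$\blacksquare$

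\subsection{Proof of Theorem~\ref{Thm_tight}}

Put
\[
p=\frac MN,\qquad L=\frac{N}{\max(1,M)},\qquad\text{so that}\quad 1\le L\le N\quad\text{and}\quad p\le\frac1L.
\]
We need one upper bound and one lower bound.

\begin{lemma}
\label{Lem_upper}
$\Rtc\le L(1-p)$.
\end{lemma}

\begin{IEEEproof}
If $M\le1$, then $L(1-p)=N-M$, which is the chord between $(0,r_0)=(0,N)$ and $(N,r_m)=(N,0)$. If $M>1$, give the point $(t/K,r_t)$ the binomial weight $\binom mtp^t(1-p)^{m-t}$. The mean memory is $mp/K=M$. Dropping the negative term in \eqref{Eq_rt} and using the binomial theorem, we get
\[
\Rtc\le\sum_{t=0}^{m-1}\binom m{t+1}p^t(1-p)^{m-t}\le\frac{1-p}{p}=L(1-p).
\]
\end{IEEEproof}

\begin{lemma}
\label{Lem_lower}
$\Rm\ge s(1-sp)$ for every integer $s$ with $1\le s\le\min(N,K)$.
\end{lemma}

\begin{IEEEproof}
Take a scheme of rate $R$ that satisfies \eqref{Eq_dec}, and fix a value of the keys of positive probability. The files remain independent and uniform, and $Z=(Z_1,\ldots,Z_s)$ has entropy at most $sMF$. By the chain rule, the numbers $h_n=H(W_n\mid Z,W_1,\ldots,W_{n-1})$ have sum $H(\overline W\mid Z)\ge(N-sM)F$.

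Let $d_1<\cdots<d_s$ be the indices of the $s$ largest $h_n$. Fix a demand vector beginning with $d_1,\ldots,d_s$, and let $X$ be its broadcast. Since $X$ and $Z$ determine $W_{d_1},\ldots,W_{d_s}$, and since conditioning reduces entropy,
\[
RF\ge H(W_{d_1},\ldots,W_{d_s}\mid Z)\ge\sum_{k=1}^sh_{d_k}\ge\frac sN(N-sM)F=s(1-sp)F.
\]
\end{IEEEproof}

\underline{\emph{Proof of parts 1) and 2)}:} Either hypothesis gives $L\le2K$. Let $s=\lfloor(L+1)/2\rfloor$, an integer nearest to $L/2$. Then $1\le s\le\min(N,K)$ and $|2s-L|\le1$. In particular, $4s^2\ge2s+1\ge L$. Using $p\le1/L$ and $L\ge1$, we obtain
\begin{align}
4s(1-sp)-L(1-p)&=4s-L-p\,(4s^2-L)\notag\\
&\ge4s-L-\frac{4s^2-L}{L}=1-\frac{(2s-L)^2}{L}\ge0. \label{Eq_square}
\end{align}
The two lemmas now give
\[
\Rtc\le L(1-p)\le4s(1-sp)\le4\,\Rm\le4\,\Rto.
\]

\underline{\emph{Proof of part 3)}:} The points with $t=m-1$ and $t=m$ are $(N-1/K,\,1/m)$ and $(N,0)$. Both lie on the line $R=1-M/N$. For $M\ge N-1/K$, Lemma~\ref{Lem_lower} with $s=1$ and Corollary~\ref{Coro_env} therefore give
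\[
1-p\le\Rm\le\Rto\le\Rtc\le1-p.
\]
This completes the proof of Theorem~\ref{Thm_tight}. \hfill$\blacksquare$

\section{Discussion and comparison}
\label{sec_discuss}

We compare Section~\ref{sec_proofs} with the earlier arguments.

\begin{enumerate}
\item The achievability proof of~\cite{Kamath19} calls on the scheme of~\cite{Yu18}. That scheme selects leaders, omits the multicast messages that involve no leader, and rebuilds them through a parity count~\cite[Lemma~1]{Yu18}. Here the whole of $Y$ is sent in suitable coordinates. The saving comes from the fact that $Y$ lies in the ideal generated by $a_1,\ldots,a_N$, and every user decodes by \eqref{Eq_product}.

\item For $N\le K$, the proof in~\cite{Kamath19} compares two non-private rates in three memory ranges, and then adapts the three regions in the proof of~\cite[Theorem~2]{Ghasemi17}. For $N>K$, it makes a separate comparison and quotes a non-private gap of 2. (In~\cite[Theorem~1]{Yu19}, this gap is $2.00884$ in general and $2$ when $N\ge K(K+1)/2$.) Lemmas~\ref{Lem_upper} and~\ref{Lem_lower} and inequality \eqref{Eq_square} replace all of these steps, including the proofs of the two imported gap theorems.

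\item The constant 4 is not the best available. For example, when $N\le K$, applying~\cite[Eq.~(20)]{Yu19} with $NK$ users and then the estimate of the decentralized rate in~\cite[Section~IV-A]{Yu19} gives $2.00884$. That route needs the full converse and gap analysis of~\cite{Yu19}. Also, Theorem~\ref{Thm_tight} gives no bound when $N>2K$ and $M<N/(2K)$. This range lies outside the theorem of~\cite{Kamath19} as well, and it is covered by other schemes in~\cite{Gurjarpadhye21,Lu26}.
\end{enumerate}

We end with a by-product that is not needed for the theorems above. Identity \eqref{Eq_product} holds equally for directional derivatives. Choosing the directions with vector keys, in the manner of the privacy keys of~\cite{Yan20}, lowers the number of variables to $N+K-1$. The resulting formula is that of~\cite[Theorem~2]{Gurjarpadhye21} with $N+K-1$ in place of $NK-K+1$.

\begin{proposition}
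Let $m=N+K-1$. For every $t\in\{0,1,\ldots,m\}$,
\[
R^{*p}\Bigl(N,K,\frac{Nt}{m}\Bigr)\le\frac{\binom m{t+1}-\binom{m-N}{t+1}}{\binom mt}.
\]
\end{proposition}

\begin{IEEEproof}
Read the files as forms of degree $t$ over $\mathbb F_2$ in variables $x_1,\ldots,x_K,y_1,\ldots,y_{N-1}$ with zero squares. Let $S_k$ be uniform on $\mathbb F_2^{N-1}$, and let the header consist of the bits $C_{k,n}=S_{k,n}+\mathbf 1\{D_k=n\}$ for $n<N$. Put
\[
\partial_k=\frac{\partial}{\partial x_k}+\sum_{n<N}S_{k,n}\frac{\partial}{\partial y_n},\qquad
a_n=y_n+\sum_kC_{k,n}x_k\quad(n<N),\qquad
a_N=\sum_kx_k+\sum_{n<N}a_n.
\]
User $k$ stores all $\partial_kW_n$, and the server sends the header and $Y=\sum_na_nW_n$. Again $\partial_ka_n=\mathbf 1\{D_k=n\}$ for all $n\in[N]$, so \eqref{Eq_product} gives decoding. The header is uniform given $(\overline W,\overline D)$, and together with $D_k$ it determines $S_k$, so privacy follows as before. The $m$ forms $a_1,\ldots,a_N,x_2,\ldots,x_K$ span all linear forms, so the count for the rate is also the same.

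It remains to count the cache. The derivative $\partial_k$ annihilates the $m-1$ forms $x_j$ $(j\ne k)$ and $y_i+S_{k,i}x_k$ $(i<N)$. Together with $x_k$, these span all linear forms. Hence $W_n=x_kP_n+Q_n$, where $P_n$ and $Q_n$ are homogeneous of degrees $t-1$ and $t$ in these $m-1$ forms. Then $\partial_kW_n=P_n$ takes $\binom{m-1}{t-1}=(t/m)\binom mt$ bits, which gives $M=Nt/m$.
\end{IEEEproof}

For $N=K=t=3$, this gives the pair $(M,R)=(9/5,1/2)$. It meets the converse $5M+8R\ge13$ for three files and three users in~\cite[Theorem~2]{Xu26}, where the same point is reached by a different construction.

\end{document}
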